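# LADA: A Look-Ahead Descent Algorithm for Stochastic Parameter-Agnostic Minimax Optimization at the Cost of Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic minimax methods usually pay for the dual problem twice: they need to know its constants, and their complexity grows with its condition number $\kappa$. We show that, at high accuracy, neither cost is necessary once the dual gradient has a Hölder continuous derivative. The dual problem needs only a local error bound, which covers strongly concave and Polyak–Łojasiewicz objectives and permits spurious local maxima. Our algorithm, Look-Ahead Descent with Audits (LADA), uses no problem-dependent parameter. Under bounded variance it finds an $\epsilon$-stationary point with $O(L_{xx}\Delta\sigma_x^2\epsilon^{-4})$ stochastic gradients. Under mean-square smoothness the same algorithm uses $O(\Delta(L_x\sigma_x+L_y\sigma_y)\epsilon^{-3})$. The hidden constants are universal, and both bounds are optimal. They equal the complexities of ordinary nonconvex minimization, and they determine when the dual variance matters. For Polyak–Łojasiewicz objectives, the first bound also holds for the gradient of the primal function.

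## 1 Introduction

We study the stochastic minimax problem

$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathbb R^{d_2}} f(x,y)=\mathbb E_\xi[F(x,y,\xi)],\tag{1}$$

where $f$ may be nonconvex in the primal variable $x$ and nonconcave in the dual variable $y$. We write $z=(x,y)$ and $\Phi(x)=\sup_y f(x,y)$. A point is $\epsilon$-stationary if $\|\nabla f(z)\|\le\epsilon$. The two standard cases are the Non-Convex-Strongly-Concave (NC-SC) and Non-Convex-Polyak–Łojasiewicz (NC-PL) settings. Their condition number is $\kappa=L/\mu$, the ratio of the smoothness constant to the dual modulus.

Our starting point is VRAda (Anonymous). That work asks for a method that knows no problem constants, copes with different variances $\sigma_x^2$ and $\sigma_y^2$ in the two partial gradients, and has optimal sample complexity. It reports an $O(\epsilon^{-3})$ bound in both settings. The bound concerns the exponent of $\epsilon$, so it does not say what the two variances, the conditioning, or the lack of tuning actually cost.

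Recent results suggest that conditioning is expensive even with tuning. In the NC-SC setting, the best published rates known to us are $O(\kappa\epsilon^{-4})$ under bounded variance (X. Zhang et al., 2022) and $O(\kappa^{3/2}\epsilon^{-3})$ with variance reduction (H. Zhang et al., 2026). Both have matching lower bounds when stationarity is measured through $\Phi$ (S. Zhang et al., 2026).

We prove that the factor $\kappa$ can be removed under a second-order continuity assumption of the kind used by TiAda (Li et al., 2022). Our contributions are as follows.

- **Minimax at the cost of minimization.** One parameter-agnostic algorithm attains the rates of nonconvex minimization in three oracle models, without being told which model applies (Theorem 1). It requires neither concavity nor the PL condition.
- **Primal stationarity without $\kappa$.** Under bounded variance, $O(L_{xx}\Delta\sigma_x^2\epsilon^{-4})$ calls also suffice to make $\nabla\Phi$ small in the NC-SC and NC-PL settings (Theorem 2). Known lower bounds show that the second-order assumption cannot be dropped here.
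- **The price of each variance.** The dual variance does not affect the optimal high-accuracy complexity under bounded variance. It contributes exactly $\Theta(\Delta L_y\sigma_y\epsilon^{-3})$ under mean-square smoothness (Theorem 3).

The condition number still determines how small $\epsilon$ must be for these statements to apply.

## 2 Related Work

**Stochastic Minimax Optimization.** Besides the NC-SC rates above, SREDA attains $O(\kappa^3\epsilon^{-3})$ (Luo et al., 2020), and Smoothed-AGDA attains $O(\kappa^2\epsilon^{-4})$ for NC-PL problems (Yang et al., 2022b). Zhou (2026) independently proves the $\Omega(\kappa\epsilon^{-4})$ lower bound. These results do not assume second-order continuity. Without dual structure, stationarity can require exponentially many queries (Bernasconi et al., 2026). Dong et al. (2026) give first-order guarantees for a nonconcave class that includes nondegenerate dual Hessians.

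The closest idea to ours is the reformulation of NC-SC problems as minimization of a Fletcher-type merit function such as $f+c\|\nabla_yf\|^2$ (Hu et al., 2024; Ma et al., 2026). Applied directly, it multiplies the smoothness and the noise by factors that grow with $\kappa$. Our potential is a variant of this function, but we estimate only $\nabla f$ to high precision.

**Parameter-Agnostic Algorithms.** NeAda (Yang et al., 2022a) and TiAda reach $\tilde O(\epsilon^{-4})$ and $O(\epsilon^{-4-\delta})$ for NC-SC problems. Li & Huang (2026) obtain $\tilde O(\epsilon^{-3})$ for NC-PL problems without the boundedness assumptions of VRAda. Selecting parameters by validation is standard in minimization (Ghadimi & Lan, 2013; Attia & Koren, 2024). We validate short phases instead of complete runs, which avoids a logarithmic overhead.

**Variance-Reduced Techniques.** Our gradient trackers come from SPIDER (Fang et al., 2018) and from the extrapolation idea in Cutkosky & Mehta (2020). Their cost is proportional to the length of the path that they follow. The main new fact is that problem (1) can be solved along a path of length $O(\Delta/\epsilon)$ with a universal constant, as in minimization.

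## 3 The Proposed Algorithm

### 3.1 Design Challenges

Write $b=\nabla_yf$, let $B$ be the Jacobian of $b$ with respect to $z$, and let $H=\nabla^2_{yy}f$. There are three difficulties:

1. A best response can move $\kappa$ times faster than $x$, which lengthens the path.
2. An error in $b$ can be amplified by $\kappa$ in the primal direction.
3. The appropriate estimator and batch sizes are unknown.

The first two are addressed by the minimax identity

$$\min_{\|u\|\le R}\|\nabla f(z)+B^\top u\|=\max_{\|d\|\le1}\big[-\langle\nabla f(z),d\rangle-R\|Bd\|\big].$$

For small $R$, the vector on the left approximates the gradient at the *look-ahead point* $(x,y+u)$. So either some look-ahead point is stationary, or some direction decreases $f$ at rate $\epsilon$ and also pays for the change that it causes in $b$. LADA follows such directions, with both variables descending. For the third difficulty, it keeps the cheapest estimator that continues to produce verified progress.

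### 3.2 Algorithm Description

The oracle $G(z,\xi)=(G^x,G^y)$ estimates $\nabla f(z)$. Each evaluation counts as one call, and every estimate uses fresh samples. The inputs are a starting point $z^{\rm in}=(x^{\rm in},y^{\rm in})$, the accuracy $\epsilon$, and a slack $\Lambda$ whose default is $\log(1/\epsilon)$. Set

$$r=\frac{\epsilon}{\Lambda^4},\quad \delta=\Lambda^2\epsilon,\quad R=\Lambda^4\epsilon,\quad \lambda=\Lambda^{-3},\quad T=\Big\lceil\frac{\epsilon^{-3/4}}r\Big\rceil,\quad m=\Big\lceil4\log_2\frac1\epsilon\Big\rceil,\quad n_*=\lceil\epsilon^{-5/2}\rceil.$$

**Products.** At a point $z$, form $m$ independent means of $\lceil\epsilon^{-1/2}\rceil$ oracle calls each. Let $\tilde g(z)$ be the mean around which the smallest ball contains more than half of these means. This is the median device of Nemirovski & Yudin (1983). Define $\mathsf D(z,0)=0$ and

$$\mathsf D(z,d)=\frac{\|d\|}{\epsilon^{1/8}}\Big[\tilde g\Big(z+\epsilon^{1/8}\frac d{\|d\|}\Big)-\tilde g(z)\Big].$$

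**Trackers.** A tracker for block $i\in\{x,y\}$ has a type and two powers of two $n,q$, with $1\le q\le\min\{n,T\}$ and $n\le\epsilon^{-3}$. It follows a path $z_{t+1}=z_t+d_t$. When $q$ divides $t$, its output $v_t^i$ is the mean of $n$ samples of $G^i(z_t,\xi)$. Otherwise, $v_t^i-v_{t-1}^i$ is the mean of $n/q$ samples of

$$\frac{G^i(z_{t-1}+M\tilde d,\xi)-G^i(z_{t-1},\xi)}M,\qquad (M,\tilde d)=\begin{cases}(1,\ d_{t-1})&\text{type I},\\ (q,\ d_{t-1})&\text{type II},\\ (q,\ (0,d^y_{t-1}))&\text{type III}.\end{cases}$$

Only the analysis of type I uses the fact that the two evaluations share a sample. Let $\mathcal L$ list all pairs of trackers, one for each block, in increasing order of $n_x/q_x+n_y/q_y$. It has $O(\log^4(1/\epsilon))$ entries.

Below, $\Pi_R$ is the projection onto $\{\|u\|\le R\}$, and $0/0=0$.

---

**Algorithm 1** One phase, given a point $\bar z$ and a pair of trackers.

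1. Set $z_0=\bar z$ and $u_0=0$. For $t=0,\dots,T-1$, perform steps 2–5.
2. Obtain $v_t$ from the trackers, and record $\hat z_t=z_t+(0,u_t)$.
3. *Descent.* If $\|v_t^y\|\le\delta$, set $h_t=v_t+\mathsf D(z_t,(0,u_t))$.
4. *Restoration.* Otherwise, set $h_t=\big(0,\mathsf D^y(z_t,(0,v_t^y))\big)$.
5. Set $d_t=-rh_t/\|h_t\|$ and $z_{t+1}=z_t+d_t$. After descent, set $u_{t+1}=\Pi_R\big(u_t+\mathsf D^y(z_t,d_t)/\lambda\big)$. After restoration, set $u_{t+1}=u_t$.

---

**Algorithm 2** LADA.

1. *Warm-up.* Starting at $z^{\rm in}$, let $\hat b$ be the mean of $\lceil\epsilon^{-2}\rceil$ samples of $G^y$ at the current point. While $\|\hat b\|>\epsilon^{1/4}$, update $y\leftarrow y+\hat b/\Lambda$ and recompute $\hat b$. Call the resulting point $\bar z$. Select the first pair in $\mathcal L$, and set a counter to zero.
2. Run Algorithm 1 from $\bar z$ with the selected pair.
3. Draw five independent uniform indices $t<T$. Estimate each $\nabla f(\hat z_t)$ by a mean of $n_*$ samples. If an estimate has norm at most $3\epsilon/4$, **return** that $\hat z_t$.
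4. Let $\hat b$ be a mean of $n_*$ samples of $G^y(z_T,\xi)$. Estimate $f(z_T)-f(z_0)$ by
$$\hat I=\frac1{n_*}\sum_{j=1}^{n_*}\Big\langle G\Big(z_0+\frac j{n_*}(z_T-z_0),\xi_j\Big),\,z_T-z_0\Big\rangle.$$
5. If $\|\hat b\|\le\epsilon^{1/4}$ and $\hat I\le-\epsilon^{1/4}/16$, *accept*: set $\bar z=z_T$ and decrease the counter by one. Otherwise, *reject*: keep $\bar z$ and increase the counter by one.
6. If the counter equals $m$, reset it to zero and select the next pair, stopping with failure if none remains. Go to step 2.

---

We call the estimates in steps 3 and 4 *audits*.

## 4 Theoretical Analysis

All constants below are positive, and LADA receives none of them.

**Assumption 1.** *(Smoothness and Bounded Variance) $\nabla f$ is $L$-Lipschitz, and $\nabla_xf(\cdot,y)$ is $L_{xx}$-Lipschitz with $L_{xx}\le L$. For $i\in\{x,y\}$,*
$$\mathbb E\,G^i(z,\xi)=\nabla_if(z),\qquad \mathbb E\|G^i(z,\xi)-\nabla_if(z)\|^2\le\sigma_i^2.$$

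**Assumption 2.** *(Dual Second-Order Continuity) $b$ is differentiable, and $\|B(z)-B(z')\|\le\rho\|z-z'\|^\nu$ for some $\nu\in(0,1]$.*

**Assumption 3.** *(Local Error Bound) Let $S(x)=\{y:b(x,y)=0\}$. Whenever $\|b(x,y)\|\le\delta_*$, we have $\operatorname{dist}(y,S(x))\le\|b(x,y)\|/\mu$.*

**Assumption 4.** *(Initial Gaps) $\Phi(x^{\rm in})-f(z^{\rm in})\le\Gamma$. Moreover, $\Phi(x^{\rm in})-f(x,y)\le\Delta$ for all $x$ and all $y\in S(x)$.*

The next assumption is optional.

**Assumption 5.** *(Mean-Square Smoothness) $\mathbb E\|G^i(z,\xi)-G^i(z',\xi)\|^2\le L_i^2\|z-z'\|^2$ for $i\in\{x,y\}$.*

**Remark 1.** Assumption 3 is the error bound of Luo & Tseng (1993). It allows local maxima, saddles and minima in $y$. For example, it holds if all singular values of $H$ are at least $2\mu$ on $\{\|b\|\le\delta_*\}$, because a minimizer of $y'\mapsto\|b(x,y')\|+\mu\|y'-y\|$ must then lie in $S(x)$. Assumption 2 does not require $\nabla^2_{xx}f$ to exist. We do not assume bounded gradients or a global upper bound on $\Phi$.

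### 4.1 Analysis of the Error-Bound Setting

Put $\delta_1=\min\{\delta_*,\mu(\mu/2\rho)^{1/\nu}\}$. Let $K\ge2$ bound $L,L_{xx},\sigma_x,\sigma_y,\rho,\mu,\delta_1,\Gamma,\Delta$ and their reciprocals. In parts (ii) and (iii) below, let $K$ also bound the additional constants and their reciprocals.

**Theorem 1.** *There is a universal constant $C$ with the following property. Suppose that Assumptions 1–4 hold and*

$$K^C\le\Lambda\le\epsilon^{-\nu/40}.\tag{2}$$

*With probability at least $1-\epsilon^{1/5}$, LADA returns a point $\hat z$ with $\|\nabla f(\hat z)\|\le\epsilon$ after $N$ oracle calls, where:*

*(i) with no further assumption,*
$$N\le C\,\frac{L_{xx}\Delta\sigma_x^2}{\epsilon^4};$$

*(ii) under Assumption 5,*
$$N\le C\,\frac{\Delta(L_x\sigma_x+L_y\sigma_y)}{\epsilon^3};$$

*(iii) if the full Hessian $\nabla^2f$ is $\rho_2$-Lipschitz,*
$$N\le C\,\frac{\Delta\sqrt{\rho_2}\,(\sigma_x^2+\sigma_y^2)}{\epsilon^{7/2}}.$$

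**Remark 2.** With the default $\Lambda=\log(1/\epsilon)$, condition (2) holds for all $\epsilon$ below a threshold that depends only on $K$ and $\nu$. The guarantee is therefore uniform over each problem class and independent of dimension. When $\nu=1$, the choice $\Lambda=\epsilon^{-1/40}$ makes the threshold inverse polynomial in $K$. We have not optimized these exponents.

**Remark 3.** Part (ii) is the counterpart of the VRAda bound, whose estimator analysis uses smoothness of the sampled gradients. Part (iii) matches the minimization rate of Cutkosky & Mehta (2020).

A guarantee in expectation costs only a constant factor. Run six copies at accuracy $\epsilon/2$, each stopped at the stated budget. Among their outputs and $z^{\rm in}$, select the point whose mean gradient over $n_*$ fresh samples is smallest. Its expected gradient norm is at most $\epsilon/2+\epsilon^{6/5}\|\nabla f(z^{\rm in})\|+14(\sigma_x+\sigma_y)\epsilon^{5/4}$.

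### 4.2 Analysis of the NC-SC and NC-PL Settings

**Assumption 6.** *(PL Condition in $y$) $\Phi$ is finite, and $\|b(z)\|^2\ge2\mu(\Phi(x)-f(z))$ for all $z$.*

Strong concavity implies Assumption 6. Under Assumptions 1 and 6, $S(x)$ is the nonempty set of maximizers, and Assumption 3 holds for every $\delta_*$ (Karimi et al., 2016). Thus Theorem 1 applies with any $\Delta\ge\Phi(x^{\rm in})-\inf\Phi$. Part (i) extends to the primal function.

**Theorem 2.** *Suppose that Assumptions 1, 2, 4 and 6 hold. Run LADA with its default $\Lambda$ on $f(x,\theta y)$, where $\theta=\log\Lambda$, starting at $(x^{\rm in},y^{\rm in}/\theta)$. For $\epsilon$ below a threshold depending only on $K$ and $\nu$, with probability at least $1-\epsilon^{1/5}$ it returns $\hat x$ with*

$$\|\nabla\Phi(\hat x)\|\le2\epsilon$$

*after at most $CL_{xx}\Delta\sigma_x^2\epsilon^{-4}$ oracle calls.*

**Theorem 3.** *Fix the constants, with $\mu\le\frac16\min\{L_{xx},L_x,L_y\}$, and let $\epsilon$ be sufficiently small. Consider randomized algorithms that query a bounded number of points per sample, and instances that are $\mu$-strongly concave in $y$.*

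*(i) Guaranteeing $\mathbb E\|\nabla f(\hat z)\|\le\epsilon$, or $\mathbb E\|\nabla\Phi(\hat x)\|\le\epsilon$, under Assumptions 1–4 requires $\Omega(L_{xx}\Delta\sigma_x^2\epsilon^{-4})$ calls.*

*(ii) Guaranteeing $\mathbb E\|\nabla f(\hat z)\|\le\epsilon$ under Assumptions 1–5 requires $\Omega(\Delta(L_x\sigma_x+L_y\sigma_y)\epsilon^{-3})$ calls.*

**Remark 4.** Theorem 3 is a short reduction to Arjevani et al. (2023), included to establish optimality. Without Assumption 2, zero-respecting algorithms need $\Omega(\kappa L\Delta\sigma^2\epsilon^{-4})$ calls for primal stationarity, even when all noise is in $y$ (S. Zhang et al., 2026). LADA is zero-respecting. Theorem 2 therefore shows that any positive Hölder exponent removes a factor $\kappa$ that is otherwise unavoidable. We claim no primal analogue of Theorem 1(ii).

## 5 Conclusion

Under a dual error bound and second-order continuity, finding a stationary point of a stochastic minimax problem has the same high-accuracy complexity as nonconvex minimization. Neither the conditioning, nor the unknown constants, nor the unknown oracle model changes it by more than a universal factor.

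The results are theoretical and concern unconstrained problems. Unlike VRAda, LADA uses large batches, and its constants and accuracy threshold are not intended for practice. We have not determined the sharp threshold.

## A Useful Lemmas

In Appendices A and B, Assumptions 1–4 and condition (2) are in force. The notation $O(\cdot)$ hides factors $K^c$ with $c$ universal. Since $\epsilon\le\Lambda^{-40}$, enlarging $C$ makes any term $O(1/\Lambda)$, or $O(\epsilon^a)$ with fixed $a>0$, smaller than any given fixed power of $1/K$. We use this finitely many times without further comment.

Write $\sigma^2=\sigma_x^2+\sigma_y^2$. Note that $\|B\|\le L$, that $H$ is symmetric, and that

$$\epsilon^{-3/4}\le rT\le2\epsilon^{-3/4},\qquad T\le2\epsilon^{-1.85},\qquad r\le R\le\epsilon^{1/8}.$$

**Lemma 1.** *With $b,B,H$ evaluated at $z$:*

*(a) $\|b(z+d)-b-Bd\|\le\rho\|d\|^{1+\nu}$.*

*(b) $\|\nabla f(z+(0,u))-\nabla f(z)-B^\top u\|\le\rho\|u\|^{1+\nu}$.*

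*(c) If $\|b\|\le\delta_1$, then $\|Hb\|\ge\frac\mu2\|b\|$.*

*Proof.* For (a), integrate $B$ along the segment. For (b), differentiate the identity
$$f(z+(0,u))-f(z)=\int_0^1\langle b(z+(0,su)),u\rangle\,ds$$
with respect to $z$, and apply Assumption 2.

For (c), assume $b\ne0$. Let $y^*$ be a nearest point of $S(x)$ and put $w=y-y^*$. Then $\mu\|w\|\le\|b\|$. By (a) and the definition of $\delta_1$, we have $\|b-Hw\|\le\rho\|w\|^{1+\nu}\le\frac\mu2\|w\|$. Hence
$$\|Hb\|\|w\|\ge\langle b,Hw\rangle\ge\|b\|^2-\tfrac\mu2\|b\|\|w\|\ge\tfrac\mu2\|b\|\|w\|.\qquad\square$$

Set $\chi=\rho\epsilon^{\nu/8}+24\sigma\epsilon^{1/8}$. Then $\chi=O(\Lambda^{-5})$ and $\rho r^\nu\le\rho R^\nu\le\chi$. Call a product $\mathsf D(z,d)$ *accurate* if
$$\|\mathsf D^y(z,d)-Bd\|\le\chi\|d\|,$$
and if, in the case $d=(0,u)$, also $\|\mathsf D(z,d)-B^\top u\|\le\chi\|u\|$.

**Lemma 2.** *Conditionally on the past, a product is accurate with probability at least $1-2\epsilon^4$.*

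*Proof.* Put $a=4\sigma\epsilon^{1/4}$. By Chebyshev's inequality, each of the $m$ means is within $a$ of the true gradient with probability at least $15/16$. Call such a mean good. At least half of the means are bad with probability at most $2^m16^{-m/2}\le\epsilon^4$.

Otherwise, the ball of radius $2a$ around any good mean contains a majority. The selected ball therefore has radius at most $2a$, and it contains a good mean. Thus $\tilde g$ has error at most $3a$. Apply this at both points, and use Lemma 1(a) and (b). $\square$

**Lemma 3.** *Choose a type and a length $s$ for block $i$ in one of the following ways.*

- *Type I under Assumption 5, with $s=\sigma_i/L_i$.*
- *Type II when the Jacobian of $\nabla_if$ is Hölder with constants $(\rho',\nu')$ equal to $(\rho,\nu)$ or $(\rho_2,1)$, with $s=(\epsilon/800\rho')^{1/(1+\nu')}$.*
- *Type III for $i=x$, with $s=\min\{\epsilon/(400L_{xx}),(\epsilon/800\rho)^{1/(1+\nu)}\}$.*

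*Let $n$ be the least power of two with $n\ge(400\sigma_i/\epsilon)^2$, and let $q$ be the largest power of two with $qr\le s$. This tracker is admissible, and $n/(qr)\le(800\sigma_i)^2/(\epsilon^2s)$. Conditionally on the history before a phase,*
$$\mathbb E\|v_t^i-\nabla_if(z_t)\|^2\le\epsilon^2/8000\qquad(t<T).$$

*Proof.* We have $s=O(1)$ and $1/s=O(1/\epsilon)$, so $1\le q\le T\le n\le\epsilon^{-3}$. The bound on $n/(qr)$ follows from rounding.

Each $z_t$ is determined before the samples for $v_t$ are drawn, and $\|d_t\|\le r$. The error since the last refresh is therefore a martingale plus the sum of the conditional biases of fewer than $q$ increments.

The refresh has variance at most $\sigma_i^2/n$. For type I, the increments are unbiased, with total variance at most $L_i^2(qr)^2/n\le\sigma_i^2/n$. For types II and III, each increment has variance at most $4\sigma_i^2/(qn)$. The martingale thus has second moment at most $5\sigma_i^2/n$.

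For type II, compare both the mean increment and the true increment with the same linear term. The bias per step is at most $2\rho'q^{\nu'}r^{1+\nu'}$, so the total is at most $2\rho's^{1+\nu'}$. For type III, make this comparison for the displacement $(0,d^y)$ using Lemma 1(b). The omitted displacement in $x$ adds at most $L_{xx}r$ per step, giving a total of at most $2\rho s^{1+\nu}+L_{xx}s$.

In every case the total bias is at most $\epsilon/200$. The mean squared error is at most $10\sigma_i^2/n+2(\epsilon/200)^2\le\epsilon^2/8000$. $\square$

## B Analysis of Theorem 1

### B.1 Intermediate Lemmas of Theorem 1

The lemmas in this subsection are deterministic. Consider a phase in which all products are accurate, and define
$$e_t=v_t-\nabla f(z_t),\qquad b_t=b(z_t),\qquad c_t=b_t-\lambda u_t,$$
$$W_t=f(z_t)+\frac\lambda2\|u_t\|^2+\frac\Lambda2\|c_t\|^2.$$
We always have $\|\lambda u_t\|\le\lambda R=\delta/\Lambda$. In one-step calculations we drop the index $t$ and mark time $t+1$ by $+$.

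**Lemma 4.** *There is $K_1=O(1)$ such that every restoration step with $\|b\|\le\delta_1$ satisfies, for both $a=b$ and $a=c$,*
$$\tfrac12\|a^+\|^2-\tfrac12\|a\|^2\le-r\Big(\frac\mu3\|v^y\|-K_1\|e\|\Big).$$

*Proof.* Put $V=\|v^y\|>\delta$ and $E=\|e\|+V/\Lambda$. Both choices of $a$ satisfy $\|a-v^y\|\le E$. Accuracy of the product gives
$$\|Ha-h^y\|\le LE+\chi V=O(E).$$
Using this with $a=b$, together with Lemma 1(c), gives $\|h^y\|\ge\frac\mu2V-O(E)$.

Since $u$ does not change, $a^+-a=b^+-b$. By Lemma 1(a) and the symmetry of $H$,
$$\begin{aligned}\tfrac12\|a^+\|^2-\tfrac12\|a\|^2&\le\langle Ha,d^y\rangle+\|a\|\chi r+\tfrac12L^2r^2\\&\le-r\|h^y\|+O(rE)\ \le\ -\tfrac\mu2rV+O(rE).\end{aligned}$$
Here we used $\|a\|\le V+E$ and $r\le V/\Lambda$. The contribution $O(rV/\Lambda)$ is at most $\mu rV/6$. $\square$

**Lemma 5.** *Every step with $\|b\|\le\delta_1$ satisfies*
$$\frac{W^+-W}r\le-\min\{\|\nabla f(\hat z)\|,\epsilon\}+2\|e\|+O\Big(\frac\epsilon\Lambda+\frac{\|e\|^2}{\Lambda\epsilon}\Big).\tag{3}$$

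The first two terms on the right have universal coefficients. This is why $\kappa$ does not appear in Theorem 1.

*Proof.* **Descent steps.** Put $p=\mathsf D^y(z,d)$, $u'=u+p/\lambda$ and $w=u'-u^+$. Then $\lambda\|w\|\le\|p\|=O(r)$. If $w\ne0$, then $\|u^+\|=R$ and $\|u'\|=R+\|w\|$. So in all cases $\|u^+\|^2\le\|u'\|^2-2R\|w\|$. Expanding $\|u'\|^2$ and using $\|p-Bd\|\le\chi r$, we obtain

$$\frac\lambda2\big(\|u^+\|^2-\|u\|^2\big)\le\langle B^\top u,d\rangle-R\lambda\|w\|+R\chi r+O(r^2/\lambda).\tag{4}$$

Next, $c^+-c=(b^+-b-p)+\lambda w$, so
$$\|c^+-c\|\le2\chi r+\lambda\|w\|=O(r).$$
Because $\|v^y\|\le\delta$, we have $\|c\|\le2\delta+\|e\|\le3\delta+\|e\|^2/\delta$. Since $3\Lambda\delta\le R$, it follows that

$$\frac\Lambda2\big(\|c^+\|^2-\|c\|^2\big)\le R\lambda\|w\|+2R\chi r+O\Big(\frac{\Lambda r\|e\|^2}\delta+\Lambda r^2\Big).\tag{5}$$

Add (4), (5) and the smoothness inequality for $f$. The terms containing $w$ cancel. The quantities $R\chi$, $r/\lambda$ and $\Lambda r$ are all $O(\epsilon/\Lambda)$, and $\Lambda/\delta=1/(\Lambda\epsilon)$. Writing $g=\nabla f(z)+B^\top u$, we get
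$$W^+-W\le\langle g,d\rangle+r\,O\Big(\frac\epsilon\Lambda+\frac{\|e\|^2}{\Lambda\epsilon}\Big).$$

Accuracy gives $\|h-g\|\le\|e\|+R\chi$, and Lemma 1(b) gives $\|g-\nabla f(\hat z)\|\le R\chi$. Therefore
$$\frac{\langle g,d\rangle}r\le-\|h\|+\|h-g\|\le-\|\nabla f(\hat z)\|+2\|e\|+3R\chi.$$
This proves (3) for descent steps.

**Restoration steps.** Put $V=\|v^y\|>\delta$. Only $y$ moves, so $f$ increases by at most $r(V+\|e\|)+Lr^2/2$. By Young's inequality,
$$K_1\|e\|\le\frac\mu{12}V+\frac{3K_1^2}\mu\frac{\|e\|^2}\delta.$$
Lemma 4 with $a=c$ now yields
$$\frac{W^+-W}r\le V+\frac{Lr}2-\frac{\Lambda\mu}4V+\|e\|+O\Big(\frac{\|e\|^2}{\Lambda\epsilon}\Big).$$
Since $\Lambda\mu\ge12$ and $Lr\le V$, the first three terms sum to at most $-V\le-\epsilon$. $\square$

**Lemma 6.** *Suppose that $\|b_0\|\le2\epsilon^{1/4}$ and*

$$\frac1T\sum_{t<T}\|e_t\|^2\le\frac{\epsilon^2}{400}.\tag{6}$$

*Then $\|b_T\|\le\epsilon^{1/4}/2$. Moreover, either $\|\nabla f(\hat z_t)\|\le\epsilon/2$ for at least half of the indices $t<T$, or $f(z_T)\le f(z_0)-\epsilon^{1/4}/8$.*

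*Proof.* **The dual gradient stays small.** Put $\vartheta=\epsilon^{1/3}$ and $\gamma=\min\{1/2,\mu/(12K_1)\}$. Call step $t$ *noisy* if $\|e_t\|>\gamma\vartheta$. By (6), the number $Q$ of noisy steps satisfies
$$rQ\le\frac{rT\epsilon^2}{(\gamma\vartheta)^2}=O(\epsilon^{7/12}).$$

Suppose a step is not noisy and $\vartheta\le\|b\|\le\delta_1$. Then $\|v^y\|\ge\|b\|/2>\delta$, so it is a restoration step. Lemma 4 gives

$$\|b^+\|-\|b\|\le\frac{\|b^+\|^2-\|b\|^2}{2\|b\|}\le-\frac{\mu r}{12}.\tag{7}$$

Every step changes $\|b\|$ by at most $Lr$. By induction, $\|b_t\|$ is at most $\max\{\|b_0\|,\vartheta+Lr\}$ plus $Lr$ times the number of earlier noisy steps. This bound is at most $3\epsilon^{1/4}\le\delta_1$, so (7) remains available throughout the induction.

Some $t<T$ has $\|b_t\|<\vartheta$. Otherwise (7) would give
$$\|b_T\|\le2\epsilon^{1/4}+LrQ-\frac{\mu r}{12}(T-Q)<0.$$
Restarting the induction at that index gives $\|b_T\|\le\vartheta+Lr+LrQ\le\epsilon^{1/4}/2$.

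**Progress.** Lemma 5 now applies at every step. By (6), the average of $\|e_t\|$ is at most $\epsilon/20$. If the first alternative fails, the average of $\min\{\|\nabla f(\hat z_t)\|,\epsilon\}$ is at least $\epsilon/4$. Summing (3) gives
$$W_T\le W_0-rT\epsilon\Big(\frac14-\frac1{10}-O(1/\Lambda)\Big).$$
Finally, $f(z_T)\le W_T$, $W_0\le f(z_0)+2\Lambda\epsilon^{1/2}$, $rT\epsilon\ge\epsilon^{1/4}$ and $\Lambda\epsilon^{1/4}\le1/\Lambda$. Together these give the second alternative. $\square$

### B.2 Proof of Theorem 1

**Warm-up.** Each estimate has error at most $\epsilon^{1/4}/2$, except with conditional probability $O(\epsilon^{3/2})$. An update made with such an estimate increases $f$ by at least
$$\frac{\langle b,\hat b\rangle}\Lambda-\frac{L\|\hat b\|^2}{2\Lambda^2}\ge\frac{\|\hat b\|^2}{4\Lambda}\ge\frac{\epsilon^{1/2}}{4\Lambda}.$$
Except with probability $O(\Lambda\epsilon)$, the warm-up therefore ends within $4\Lambda\Gamma\epsilon^{-1/2}+1$ estimates. It then uses $O(\Lambda\epsilon^{-5/2})$ calls, and its output satisfies $\|b(\bar z)\|\le2\epsilon^{1/4}$ and $f(\bar z)\le\Phi(x^{\rm in})$.

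**Audits.** Call the audits of a phase *correct* if every gradient estimate has error at most $\epsilon/4$ and $\hat I$ has error at most $\epsilon^{1/4}/32$.

Whatever the trackers do, $\|z_T-z_0\|\le rT$. Thus $\hat I$ has bias at most $L(rT)^2/n_*=O(\epsilon)$ and variance at most $\sigma^2(rT)^2/n_*=O(\epsilon)$. By Chebyshev's inequality, the audits are correct except with conditional probability $O(\epsilon^{1/2})$.

Let $P=129\Delta\epsilon^{-1/4}$. Let $\mathcal E$ be the event that the warm-up succeeds and the audits are correct in all of the first $\lfloor P\rfloor+1$ phases that take place. Then $\mathbb P(\mathcal E^c)=O(\epsilon^{1/4})$.

**Number of phases.** On $\mathcal E$, during these phases, every $\bar z$ satisfies $\|b(\bar z)\|\le2\epsilon^{1/4}$. Assumptions 1, 3 and 4 give
$$f(\bar z)\ge\Phi(x^{\rm in})-\Delta-\frac L2\Big(\frac{2\epsilon^{1/4}}\mu\Big)^2\ge\Phi(x^{\rm in})-2\Delta.$$
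Each acceptance decreases $f(\bar z)$ by at least $\epsilon^{1/4}/32$. Hence there are at most $64\Delta\epsilon^{-1/4}$ acceptances.

For each pair of trackers, rejections exceed acceptances by at most $m$. The algorithm therefore stops within
$$128\Delta\epsilon^{-1/4}+m|\mathcal L|+1\le P$$
phases. Any point that it returns is $\epsilon$-stationary. The total path length is bounded by

$$PTr\le258\,\Delta/\epsilon.\tag{8}$$

**A valid pair is not discarded.** Fix a pair supplied by Lemma 3, with lengths $s_x,s_y$. Consider a phase that uses this pair and starts with $\|b(\bar z)\|\le2\epsilon^{1/4}$. Conditionally on the past:

- Condition (6) fails with probability at most $1/10$, by Lemma 3 and Markov's inequality.
- Some product is inaccurate with probability at most $4T\epsilon^4$.
- The audits are incorrect with probability $O(\epsilon^{1/2})$.
- The probability that the first alternative of Lemma 6 holds, but all five indices miss its points, is at most $1/32$.

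If none of these events occurs, Lemma 6 shows that the phase returns a point or is accepted. Its rejection probability is therefore at most $1/4$.

While this pair is selected, $2^{\text{counter}}$ is a nonnegative supermartingale starting at $1$. Here we set it to zero once the algorithm returns or $\|b(\bar z)\|>2\epsilon^{1/4}$. By the maximal inequality, the probability that $\mathcal E$ holds and this pair is discarded is at most $2^{-m}\le\epsilon^4$.

Hence, with probability $1-O(\epsilon^{1/4})\ge1-\epsilon^{1/5}$, LADA returns an $\epsilon$-stationary point without moving past this pair in $\mathcal L$.

**Oracle calls.** A tracker uses at most $3n\lceil T/q\rceil\le6Tn/q$ calls per phase. By the ordering of $\mathcal L$ and by (8), all trackers together use at most
$$6\cdot258\,\frac\Delta\epsilon\Big(\frac{n_x}{q_xr}+\frac{n_y}{q_yr}\Big)$$
calls, where $n_i,q_i$ belong to the fixed pair. Products use $O(PTm\epsilon^{-1/2})=O(m\epsilon^{-2.6})$ calls, and audits use $O(Pn_*)=O(\epsilon^{-11/4})$. Including the warm-up and applying Lemma 3, we obtain

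$$N\le C_0\frac\Delta{\epsilon^3}\Big(\frac{\sigma_x^2}{s_x}+\frac{\sigma_y^2}{s_y}\Big)+O(\epsilon^{-11/4}),\tag{9}$$

where $C_0$ is universal.

For (i), take type III for $x$ and type II for $y$. Then (9) is at most $400C_0L_{xx}\Delta\sigma_x^2\epsilon^{-4}$ plus
$$O(\epsilon^{-3-1/(1+\nu)})=O(\epsilon^{-4+\nu/2})=O(\epsilon^{-4}/\Lambda).$$
For (ii), take type I for both blocks. For (iii), take type II for both blocks with $(\rho',\nu')=(\rho_2,1)$. In each case, condition (2) makes the remainder smaller than the stated leading term. $\square$

## C Analysis of Theorem 2

For $\theta\ge1$, the function $f(x,\theta y)$ and its oracle $(G^x,\theta G^y)$ satisfy Assumptions 1–4. The constants $L_{xx},\sigma_x,\Delta,\Gamma,\nu$ are unchanged. The others may be replaced as follows:
$$(L,\ \mu,\ \rho,\ \sigma_y,\ \delta_*,\ \delta_1)\ \longmapsto\ (\theta^2L,\ \theta^2\mu,\ \theta^{2+\nu}\rho,\ \theta\sigma_y,\ \theta\delta_*,\ \theta\delta_1).$$
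Thus $K$ may be replaced by $\theta^3K$. For small $\epsilon$, our choices give $\theta\ge\kappa$ and $(\theta^3K)^C\le\Lambda\le\epsilon^{-\nu/40}$, so Theorem 1(i) applies.

In the original coordinates, the output satisfies $\|\nabla_xf(\hat z)\|\le\epsilon$ and $\|b(\hat z)\|\le\epsilon/\theta$. Under smoothness and the PL condition, $\Phi$ is differentiable and $\nabla\Phi(x)=\nabla_xf(x,y^*)$ for every $y^*\in S(x)$ (Nouiehed et al., 2019, Lemma A.5). Choosing the maximizer nearest to $\hat y$ and using the error bound,
$$\|\nabla\Phi(\hat x)\|\le\|\nabla_xf(\hat z)\|+\frac L\mu\|b(\hat z)\|\le2\epsilon.\qquad\square$$

## D Analysis of Theorem 3

We use Theorem 3 of Arjevani et al. (2023). Consider functions $h$ with $h(0)-\inf h\le\Delta'$ and unbiased gradient oracles of variance at most $\sigma^2$. For small $\epsilon$, a randomized algorithm that guarantees $\mathbb E\|\nabla h\|\le\epsilon$ at its output needs:

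- $\Omega(\ell\Delta'\sigma^2\epsilon^{-4})$ calls when $h$ is $\ell$-smooth;
- $\Omega(\bar\ell\Delta'\sigma\epsilon^{-3})$ calls when the oracle is $\bar\ell$-mean-square smooth.

The hard functions for the second bound have the form $c\epsilon s\hat F(\cdot/s)$, with $c$ universal and $s=\Theta(\sigma/\bar\ell)$. Here $\hat F$ is the rotated function of Carmon et al. (2020, Lemma 6), whose gradient and Hessian have universal Lipschitz constants. For fixed $\sigma$ and $\bar\ell$, both $\sup\|\nabla^2h\|$ and the Lipschitz constant of $\nabla^2h$ therefore tend to zero with $\epsilon$. Consequently, so does its $\nu$-Hölder constant.

In both reductions below, $z^{\rm in}=0$ and the quadratic terms are differentiated without noise.

**Primal noise.** Take $f(x,y)=h(x)-\frac\mu2\|y\|^2$ with $\Delta'=\Delta$ and $\sigma=\sigma_x$. Then $B$ is constant, $\Phi=h$, and $\|\nabla f\|\ge\|\nabla h\|$. The choice $\ell=L_{xx}$ proves (i). The choice $\bar\ell=L_x$ satisfies Assumptions 1–5 for small $\epsilon$ and gives $\Omega(\Delta L_x\sigma_x\epsilon^{-3})$.

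**Dual noise.** We use the quadratic lifting of S. Zhang et al. (2026) with unit slope. Take a hard function with $\Delta'=\Delta/2$, $\sigma=\sigma_y$, $\bar\ell=L_y/2$ and accuracy $\sqrt2\epsilon$, and set
$$f(x,y)=h(y)-\mu\|y-x\|^2.$$
For small $\epsilon$, the smoothness constant $\ell_h$ of $h$ is at most $\mu$. Then $f$ is $\mu$-strongly concave in $y$ and $5\mu$-smooth, and Assumption 2 holds. The mean-square smoothness constants of the two blocks are at most $3\mu\le L_x$ and $L_y/2+3\mu\le L_y$.

Moreover, $\Phi(x)\ge h(x)$, and
$$\Phi(0)-f(0,0)\le\frac{\|\nabla h(0)\|^2}{2\mu}\le\frac{\ell_h\Delta'}\mu.$$
The last quantity tends to zero with $\epsilon$, so Assumption 4 holds.

Finally, $\nabla_xf+\nabla_yf=\nabla h(y)$, which gives $\|\nabla h(y)\|\le\sqrt2\|\nabla f(z)\|$. Each oracle call for $f$ is simulated by one call for $h$. Hence $\Omega(\Delta L_y\sigma_y\epsilon^{-3})$ calls are necessary. The larger of the two lower bounds is at least half their sum, which proves (ii). $\square$
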